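# A Short Complexity Proof for Homogeneous Algorithms for Monotone Complementarity Problems over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yoshise bounded the number of iterations of homogeneous path-following algorithms for complementarity problems over a symmetric cone of rank $r$, assuming that the function is differentiable, monotone and satisfies a scaled Lipschitz condition with parameter $\theta\ge0$. We give a short proof of these bounds which uses only textbook facts about Euclidean Jordan algebras. To first order, a Newton step from the commutative class is an automorphism of the cone combined with a straight move toward the central path. This observation handles all directions and all three neighborhoods in one estimate, and no condition number appears. Under the same assumptions, for a fixed neighborhood width and any directions in the commutative class, we obtain: (a) The short-step algorithm takes $O(\sqrt r(1+\sqrt r\,\theta)\log\epsilon^{-1})$ iterations. (b) The semi-long- and long-step algorithms take $O(r(1+\sqrt r\,\theta)\log\epsilon^{-1})$ iterations. These results contain Yoshise's theorem, and lower its factor $r^{1.5}$ to $r$ for the long-step $xy$ and $yx$ methods.

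**Key words.** Complementarity problem, symmetric cone, homogeneous algorithm, commutative class, iteration complexity.

**AMS subject classifications.** 90C22, 90C25, 90C33, 90C51

## 1 Introduction

The homogeneous model of Andersen and Ye [1] allows a monotone complementarity problem to be solved from a trivial starting point. Yoshise carried the model over to symmetric cones in [11] and analyzed algorithms for it in [12]. The purpose of this paper is to give a simpler proof of the main result of [12], Theorem 7.1, together with its Corollary 7.3.

Let $(V,\circ)$ be a Euclidean Jordan algebra of rank $r\ge1$, with identity $e$, inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ and cone of squares $K$. We write $x\preceq y$ if $y-x\in K$. The symbols $\|x\|_{\rm F}$ and $\|x\|_2$ denote the Euclidean norm and the maximum norm of the vector of eigenvalues of $x$. The operators
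$$L(x)y:=x\circ y,\qquad Q_x:=2L(x)^2-L(x^2)$$
are self-adjoint. Two elements $x,y$ *operator commute* if $L(x)L(y)=L(y)L(x)$.

Let $\psi:K\to V$ be differentiable and monotone, so that $\langle k,D\psi(z)k\rangle\ge0$ for $z\in\operatorname{int}K$ and $k\in V$. The complementarity problem asks for $z\in K$ with $\psi(z)\in K$ and $z\circ\psi(z)=0$. Its homogeneous model lives in the algebra $V_{\rm H}:=V\times\mathbb R$, which has rank $n:=r+1$ and cone $K_{\rm H}:=K\times\mathbb R_+$. We use the same notation in $V_{\rm H}$ as in $V$. The model replaces $\psi$ by
$$\psi_{\rm H}(x):=\tau\big(\psi(z),\,-\langle z,\psi(z)\rangle\big)\qquad\text{for } x=\tau(z,1)\in\operatorname{int}K_{\rm H}.\tag{1}$$

We outline the algorithms; Section 6 states them in full. At an iterate $(x,y)\in\operatorname{int}K_{\rm H}\times\operatorname{int}K_{\rm H}$, put
$$\mu:=\langle x,y\rangle/n,\qquad s:=y-\psi_{\rm H}(x),\qquad J:=D\psi_{\rm H}(x).$$
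Let $\mathcal P(x,y)$ be the set of $p\in\operatorname{int}K_{\rm H}$ for which $\tilde x:=Q_px$ and $\tilde y:=Q_p^{-1}y$ operator commute. The *commutative class* consists of the directions $(\Delta x,\Delta y)$ which, for some $p\in\mathcal P(x,y)$, solve
$$\tilde y\circ u+\tilde x\circ v=\gamma\mu e-\tilde x\circ\tilde y,\qquad \Delta y-J\Delta x=-\eta s,\tag{2}$$
where $u:=Q_p\Delta x$ and $v:=Q_p^{-1}\Delta y$. The Nesterov–Todd (NT), $xy$ and $yx$ methods are the choices $\tilde x=\tilde y$, $\tilde y=e$ and $\tilde x=e$. The next iterate lies on the curve
$$x(\alpha):=x+\alpha\Delta x,\qquad y(\alpha):=\psi_{\rm H}(x(\alpha))+(1-\alpha\eta)s.\tag{3}$$
Curve searches of this kind go back to Monteiro and Adler [5].

For a fixed $\beta\in(0,1)$, the iterates are kept in
$$\mathcal N(\beta):=\{(x,y)\in\operatorname{int}K_{\rm H}\times\operatorname{int}K_{\rm H}:\ |Q_{x^{1/2}}y-\mu e|\le\beta\mu\}.\tag{4}$$
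The function $|\cdot|$ and the parameter $\eta$ are taken from the following table, and $\gamma:=1-\eta$.

| Algorithm | Neighborhood | $\lvert w\rvert$ | $\eta$ |
|---|---|---|---|
| short-step | $\mathcal N_{\rm F}(\beta)$ | $\lVert w\rVert_{\rm F}$ | $1/\sqrt n$ |
| semi-long-step | $\mathcal N_2(\beta)$ | $\lVert w\rVert_2$ | $1/2$ |
| long-step | $\mathcal N_{-\infty}(\beta)$ | $\max\{0,-\lambda_{\min}(w)\}$ | $1/2$ |

Boundary points are formally allowed in [12], but the inequality in (4) excludes them when $\mu>0$. The following scaled Lipschitz condition is in force throughout.

**Assumption 1.1.** *There is a $\theta\ge0$ such that, for all $z,z'\in\operatorname{int}K$, the remainder $R:=\psi(z')-\psi(z)-D\psi(z)(z'-z)$ satisfies*
$$\|Q_pz'\circ Q_p^{-1}R\|_{\rm F}\le\theta\,\langle z'-z,\,D\psi(z)(z'-z)\rangle$$
*for at least one $p\in\operatorname{int}K$.*

Assumption 1.2 of [12] is the same inequality, written with $z'=z+\alpha\Delta z$ and required for all admissible scalings $p$. It therefore implies ours. Affine monotone functions satisfy both with $\theta=0$.

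Under this assumption we show that, for arbitrary choices of $p\in\mathcal P(x,y)$, the algorithms reach $\mu\le\epsilon$ within

**(a)** $O(\sqrt r(1+\sqrt r\,\theta)\log\epsilon^{-1})$ iterations in the short-step case,

**(b)** $O(r(1+\sqrt r\,\theta)\log\epsilon^{-1})$ iterations in the semi-long- and long-step cases.

The implied constants depend only on $\beta$. Theorem 7.1 of [12] gives these bounds multiplied by $\kappa$, where $\kappa^2\ge1$ is assumed to bound the condition number of $L(\tilde y)^{-1}L(\tilde x)$ at every iteration.

The proof in [12] computes the Jacobian and the Taylor remainder of $\psi_{\rm H}$ explicitly. It then follows the product $\tilde x(\alpha)\circ\tilde y(\alpha)$, using a series of lemmas which Schmieta and Alizadeh [9] extended from Monteiro and Zhang [6]. These lemmas compare the product with each neighborhood, bound $\|u\|_{\rm F}\|v\|_{\rm F}$ through the condition number, and estimate that number for each method. Two observations replace this work.

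- Write $u=a\circ\tilde x$. The first equation of (2) then reads
$$v=-a\circ\tilde y+(\gamma\mu\tilde x^{-1}-\tilde y).$$
The motion $(a\circ\tilde x,\,-a\circ\tilde y)$ is tangent to the orbit of $(\tilde x,\tilde y)$ under the maps $(Q_q^{-1},Q_q)$, and these maps preserve every neighborhood. What is left moves $\tilde y$ straight toward $\gamma\mu\tilde x^{-1}$.
- The identity $\langle x,\psi_{\rm H}(x)\rangle=0$ determines the trace of the scaled Taylor remainder of $\psi_{\rm H}$. Hence the last row of the Jacobian is never needed.

Several ingredients are known, and we reprove them. The identities in Lemmas 3.1 (i), (ii) and 4.1 (ii) are from [1, 12], and Lemma 3.1 (iii) is a form of Theorem 5.1 of [12]. The scaling invariance of the neighborhoods, the first inequality of Lemma 2.2 (iii) and the sum estimated in Lemma 4.1 (iii) come from [3, 6, 9].

For linear semidefinite programs, Monteiro [4] obtained short-step bounds in a small neighborhood which are independent of the scaling; see also [8]. Permenter [7] uses cone automorphisms to update the iterates, whereas here they occur only in the analysis. Zhao and Liu [13] studied the algorithms of [12] under a Lipschitz condition that does not involve $p$; we were unable to consult their proofs.

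Section 2 describes the neighborhoods by local norms. Sections 3 and 4 treat the function $\psi_{\rm H}$ and the Newton direction. Section 5 finds an admissible step size, and Section 6 counts the iterations. Section 7 contains final remarks.

## 2 Local norms and neighborhoods

This section holds in any Euclidean Jordan algebra, and we apply it to both $V$ and $V_{\rm H}$. The next proposition lists the standard facts that we use.

**Proposition 2.1** (Chapters II–IV and Lemma X.2.2 of [2]).

**(i)** *Every $x$ can be written as $\sum_ix_ic_i$, where $\{c_i\}$ is a Jordan frame (in particular, an orthonormal set) and the $x_i$ are the eigenvalues of $x$. Elements which operator commute have a common frame.*

**(ii)** *A frame splits $V$ into orthogonal subspaces $V_{ij}$, $i\le j$, with $V_{ii}=\mathbb Rc_i$. For every $x=\sum_ix_ic_i$, the operators $L(x)$ and $Q_x$ act on $V_{ij}$ as the scalars $(x_i+x_j)/2$ and $x_ix_j$.*

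**(iii)** *$K$ is self-dual, and $Q_aK\subseteq K$ for all $a\in V$. For $q,x\in\operatorname{int}K$ we have $Q_qx\in\operatorname{int}K$ and*
$$Q_q^{-1}=Q_{q^{-1}},\qquad Q_{Q_qx}=Q_qQ_xQ_q,\qquad (Q_qx)^{-1}=Q_q^{-1}x^{-1}.$$

It follows that inversion reverses the order on $\operatorname{int}K$, since $x\preceq x'\iff e\preceq Q_{x^{-1/2}}x'\iff Q_{x^{1/2}}x'^{-1}\preceq e\iff x'^{-1}\preceq x^{-1}$.

For $x\in\operatorname{int}K$, define
$$\|h\|_x:=\|Q_{x^{1/2}}h\|_{\rm F},\qquad |h|_x:=|Q_{x^{1/2}}h|.$$
Because $Q_{x^{1/2}}x^{-1}=e$, the three choices of $|h|_x$ are
$$\langle h,Q_xh\rangle^{1/2},\qquad \min\{\lambda\ge0:\ \pm h\preceq\lambda x^{-1}\},\qquad \min\{\lambda\ge0:\ -h\preceq\lambda x^{-1}\}.\tag{5}$$
Each is subadditive and positively homogeneous in $h$. The first is $\|h\|_x$, and they are listed in decreasing order. The inequality in (4) becomes
$$|y-\mu x^{-1}|_x\le\beta\mu,\qquad\text{which implies}\quad y\succeq(1-\beta)\mu x^{-1}.\tag{6}$$

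**Lemma 2.2.** *Let $x,x',q\in\operatorname{int}K$ and $h\in V$. For each of the three choices in (5), the following hold.*

**(i)** $|Q_qh|_x=|h|_{Q_qx}$.

**(ii)** *If $x^{-1}\preceq\rho\,x'^{-1}$, then $|h|_{x'}\le\rho\,|h|_x$.*

**(iii)** *$\|h\|_x\le\|x\circ h\|_{\rm F}$. If $h\in K$, then $\|h\|_x\le\langle x,h\rangle$.*

*Proof.* (i): Insert the formulas of Proposition 2.1 (iii) into (5).

(ii): This is immediate for the last two choices. For the first, note that $\|h\|_x^2=2\|x\circ h\|_{\rm F}^2-\langle x^2,h^2\rangle$ is symmetric in $x$ and $h$, so it equals $\langle x,Q_hx\rangle$. Since $x'\preceq\rho x$ and $Q_hK\subseteq K$, we get $\langle x',Q_hx'\rangle\le\rho\langle x,Q_hx'\rangle\le\rho^2\langle x,Q_hx\rangle$.

(iii): On each $V_{ij}$ we have $x_ix_j\le((x_i+x_j)/2)^2$, which gives the first claim. If $h\in K$, then $Q_{x^{1/2}}h\in K$, so its norm is at most its trace $\langle x,h\rangle$. $\square$

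By (i), the map $(x,y)\mapsto(Q_px,Q_p^{-1}y)$ preserves $\mu$ and $\mathcal N(\beta)$. By (i) and (iii), Assumption 1.1 gives
$$\|R\|_{z'}=\|Q_p^{-1}R\|_{Q_pz'}\le\theta\,\langle z'-z,D\psi(z)(z'-z)\rangle.\tag{7}$$

## 3 Properties of the function $\psi_{\rm H}$

The following lemma contains everything we need about $\psi_{\rm H}$.

**Lemma 3.1.** *Let $x\in\operatorname{int}K_{\rm H}$, $J=D\psi_{\rm H}(x)$ and $h\in V_{\rm H}$.*

**(i)** *$\langle x,\psi_{\rm H}(x)\rangle=0$ and $Jx=\psi_{\rm H}(x)=-J^*x$.*

**(ii)** $\langle h,Jh\rangle\ge0$.

**(iii)** *If $x':=x+h\in\operatorname{int}K_{\rm H}$, then $d:=\psi_{\rm H}(x')-\psi_{\rm H}(x)-Jh$ satisfies*
$$\|d\|_{x'}\le(1+\sqrt n\,\theta)\langle h,Jh\rangle.$$

*Proof.* (i): By (1), $\langle x,\psi_{\rm H}(x)\rangle=0$ and $\psi_{\rm H}(\rho x)=\rho\,\psi_{\rm H}(x)$ for $\rho>0$. Differentiate the first identity in $x$ and the second in $\rho$.

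(ii): Write $x=\tau(z,1)$ and $h=\rho x+(k,0)$ with $\rho\in\mathbb R$ and $k\in V$. By (1), the $V$-component of $J(k,0)$ is $D\psi(z)k$. By (i), $(J+J^*)x=0$, so adding a multiple of $x$ to $h$ does not change $\langle h,Jh\rangle$. Hence
$$\langle h,Jh\rangle=\langle k,D\psi(z)k\rangle\ge0.$$

(iii): Write $x'=\tau'(z',1)$, so that $\tau'=(1+\rho)\tau$ and $k=\tau'(z'-z)$. By (i),
$$d=\psi_{\rm H}(x')-Jx'=\psi_{\rm H}(x')-(1+\rho)\psi_{\rm H}(x)-J(k,0).$$
The $V$-component of $d$ is therefore $\tau'R$, and that of $Q_{x'^{1/2}}d$ is $m:=\tau'^2Q_{z'^{1/2}}R$. By (7), $\|m\|_{\rm F}\le\theta\langle h,Jh\rangle$.

The trace of $Q_{x'^{1/2}}d$ is $\langle x',d\rangle=-\langle x',Jx'\rangle=-\langle h,Jh\rangle$. This determines the last coordinate:
$$Q_{x'^{1/2}}d=(m,-\operatorname{tr}m)-(0,\langle h,Jh\rangle).$$
Since $(\operatorname{tr}m)^2\le r\|m\|_{\rm F}^2$, the first vector has norm at most $\sqrt n\,\|m\|_{\rm F}$. $\square$

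## 4 Scaled Newton directions and search curves

In this section and the next, fix $(x,y)\in\mathcal N(\beta)$ and $p\in\mathcal P(x,y)$, and put
$$\nu:=(1-\beta)\mu,\qquad \sigma:=\frac{\eta\sqrt{2n}}{1-\beta}\ge1,\qquad a:=L(\tilde x)^{-1}u.$$
Write $\tilde x=\sum_ix_ic_i$ and $\tilde y=\sum_iy_ic_i$ in a common frame. The numbers $\lambda_i:=x_iy_i$ are the eigenvalues of $Q_{\tilde x^{1/2}}\tilde y$, and their mean is $\mu$. Since $(\tilde x,\tilde y)\in\mathcal N(\beta)$, they are at least $\nu$.

**Lemma 4.1.**

**(i)** *The system (2) has a unique solution, and $v=-a\circ\tilde y+\gamma\mu\tilde x^{-1}-\tilde y$.*

**(ii)** *$\langle u,v\rangle=\langle\Delta x,J\Delta x\rangle\ge0$. If $x(\alpha)\in\operatorname{int}K_{\rm H}$, then $\langle x(\alpha),y(\alpha)\rangle=(1-\alpha\eta)n\mu$.*

**(iii)** $\langle a\circ\tilde x,a\circ\tilde y\rangle+2\langle u,v\rangle\le\nu\sigma^2$.

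*Proof.* (i): The operators $L(\tilde x)$ and $L(\tilde y)$ commute and are positive definite, so $A:=L(\tilde x)L(\tilde y)$ is self-adjoint and positive definite. The first equation of (2) is
$$Aa+\tilde x\circ v=g,\qquad g:=\gamma\mu e-\tilde x\circ\tilde y.$$
Applying $L(\tilde x)^{-1}$ gives the formula for $v$. Taking the inner product with $a$ gives
$$\langle a,Aa\rangle+\langle u,v\rangle=\langle a,g\rangle.\tag{8}$$
If both right-hand sides in (2) are replaced by zero, (8) becomes $\langle a,Aa\rangle+\langle\Delta x,J\Delta x\rangle=0$. Lemma 3.1 (ii) then forces $a=0$, and hence $\Delta x=\Delta y=0$. So the square system (2) is nonsingular.

(ii): The trace of the first equation of (2) is
$$\langle\Delta x,y\rangle+\langle x,\Delta y\rangle=-\eta n\mu.$$
By Lemma 3.1 (i), $\langle x,s\rangle=n\mu$, and the inner product of the second equation with $x$ is
$$\langle\Delta x,\psi_{\rm H}(x)\rangle+\langle x,\Delta y\rangle=-\eta n\mu.$$
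Thus $\langle\Delta x,s\rangle=0$. It follows that $\langle u,v\rangle=\langle\Delta x,\Delta y\rangle=\langle\Delta x,J\Delta x\rangle$, and that $\langle x(\alpha),y(\alpha)\rangle=(1-\alpha\eta)\langle x(\alpha),s\rangle=(1-\alpha\eta)n\mu$.

(iii): Combining (8) with $2\langle a,g\rangle\le\langle a,Aa\rangle+\langle g,A^{-1}g\rangle$, we obtain
$$\langle a,Aa\rangle+2\langle u,v\rangle\le\langle g,A^{-1}g\rangle=\sum_{i=1}^n\frac{(\gamma\mu-\lambda_i)^2}{\lambda_i}.$$
In the short-step case, the sum is at most $\big(\sum_i(\mu-\lambda_i)^2+n\eta^2\mu^2\big)/\nu\le2\mu^2/\nu$. If $\gamma=1/2$, it equals $\sum_i\mu^2/(4\lambda_i)\le n\mu^2/(4\nu)$. In both cases it is at most $2\eta^2n\mu^2/\nu=\nu\sigma^2$. $\square$

The estimate (iii) controls all the second-order terms that we shall meet.

**Lemma 4.2.** *Let $b:=Q_{\tilde x^{-1/2}}u$.*

**(i)** *$a\circ\tilde x^{-1}=Q_{\tilde x^{-1/2}}b$ and $\|a\|_{\rm F}\le\|b\|_{\rm F}\le\sigma$.*

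**(ii)** $\nu\langle\tilde x,Q_a\tilde x^{-1}\rangle\le\langle\tilde x,Q_a\tilde y\rangle\le2\nu\sigma^2$.

*Proof.* (i): The $V_{ij}$-component of $b$ is that of $a$ multiplied by $(x_i+x_j)/(2\sqrt{x_ix_j})\ge1$. This gives the identity and $\|a\|_{\rm F}\le\|b\|_{\rm F}$. Since $\nu/x_i\le y_i$, it also gives
$$\nu\|b\|_{\rm F}^2=\nu\langle a\circ\tilde x,a\circ\tilde x^{-1}\rangle\le\langle a\circ\tilde x,a\circ\tilde y\rangle\le\nu\sigma^2.$$

(ii): The first inequality follows from $\nu\tilde x^{-1}\preceq\tilde y$. For the second,
$$\langle\tilde x,Q_a\tilde y\rangle=2\langle a\circ\tilde x,a\circ\tilde y\rangle-\langle\tilde x\circ\tilde y,a^2\rangle\le2\nu\sigma^2,$$
because $\tilde x\circ\tilde y$ and $a^2$ belong to $K_{\rm H}$. $\square$

## 5 Step sizes

We now compare the Newton step with a cone automorphism.

**Theorem 5.1.** *Under Assumption 1.1, $(x(\alpha),y(\alpha))\in\mathcal N(\beta)$ whenever*
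$$0\le\alpha\le\bar\alpha:=\frac{\gamma\beta}{2(9+\sqrt n\,\theta)\sigma^2}.$$

*Proof.* By scaling invariance we may work with the scaled variables. In this proof we write $x,y$ for $\tilde x,\tilde y$, and put
$$x_+:=x+\alpha u,\qquad \mu_+:=(1-\alpha)\mu+\alpha\gamma\mu,\qquad t:=\frac{\alpha}{1-\alpha},\qquad q:=e-\frac t2a.$$
Then $\alpha\le t\le2\alpha$, $t-\alpha=\alpha t$ and $t\sigma<1$. By Lemma 4.2 (i), both $q$ and $x_+=Q_{x^{1/2}}(e+\alpha b)$ are interior, and $x_+\preceq2x$.

By (2) and (3), the scaled $y(\alpha)$ is $y_+=y+\alpha v+d$, where $d$ is the scaled remainder of Lemma 3.1 (iii) for $h=\alpha\Delta x$. That lemma, with Lemmas 2.2 (i) and 4.1, gives $\langle x_+,y_+\rangle=n\mu_+$ and
$$\|d\|_{x_+}\le(1+\sqrt n\,\theta)\alpha^2\langle u,v\rangle\le(1+\sqrt n\,\theta)\alpha^2\sigma^2\mu.\tag{9}$$

The definition of $Q_q$ expands to $Q_q=I-tL(a)+\frac{t^2}4Q_a$. By Lemma 4.1 (i), $y+\alpha v=(1-\alpha)(y-t\,a\circ y)+\alpha\gamma\mu x^{-1}$. Setting $f:=Q_qx^{-1}-x_+^{-1}$, we obtain the identity
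$$y_+-\mu_+x_+^{-1}=(1-\alpha)\Big[Q_q(y-\mu x^{-1})+\mu f-\tfrac{t^2}4Q_ay\Big]+\alpha\gamma\mu\,(x^{-1}-x_+^{-1})+d.\tag{10}$$
We show that every term except the first is of second order.

The elements $Q_ay$ and $Q_ax^{-1}$ belong to $K_{\rm H}$. Hence Lemma 2.2 (iii), $x_+\preceq2x$ and Lemma 4.2 (ii) give
$$\|Q_ay\|_{x_+}\le4\sigma^2\mu,\qquad\|Q_ax^{-1}\|_{x_+}\le4\sigma^2.\tag{11}$$
By Lemma 4.2 (i),
$$x^{-1}-x_+^{-1}=Q_{x^{-1/2}}\big(e-(e+\alpha b)^{-1}\big),\qquad f=Q_{x^{-1/2}}\big(e-tb-(e+\alpha b)^{-1}\big)+\tfrac{t^2}4Q_ax^{-1}.$$
For every $k$, Lemma 2.2 (i) and (iii) give $\|Q_{x^{-1/2}}k\|_{x_+}\le\|(e+\alpha b)\circ k\|_{\rm F}$. Therefore
$$\|x^{-1}-x_+^{-1}\|_{x_+}\le\|\alpha b\|_{\rm F}\le\alpha\sigma,\qquad \|f\|_{x_+}\le\alpha t\|b+b^2\|_{\rm F}+t^2\sigma^2\le3t^2\sigma^2.\tag{12}$$

For the first term of (10), let $\hat x:=Q_q^{-1}x$. Then $\hat x^{-1}=x_+^{-1}+f\preceq(1+3t^2\sigma^2)x_+^{-1}$ by (5) and (12). By Lemma 2.2 (ii) and (i),
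$$|Q_q(y-\mu x^{-1})|_{x_+}\le(1+3t^2\sigma^2)\,|y-\mu x^{-1}|_x\le\beta\mu+3t^2\sigma^2\mu.\tag{13}$$

Insert (9) and (11)–(13) into (10), using $|\cdot|_{x_+}\le\|\cdot\|_{x_+}$, $(1-\alpha)t^2=\alpha t$ and $\sigma\ge1$. Since $t\le2\bar\alpha$, we get
$$\begin{aligned}|y_+-\mu_+x_+^{-1}|_{x_+}&\le(1-\alpha)\beta\mu+\big(3+3+1+1+(1+\sqrt n\,\theta)\big)\,\alpha t\sigma^2\mu\\&\le(1-\alpha)\beta\mu+\alpha\gamma\beta\mu=\beta\mu_+.\end{aligned}$$
By (6), $y_+$ is interior and $(x_+,y_+)\in\mathcal N(\beta)$. $\square$

## 6 Homogeneous algorithms and their complexity bounds

The algorithms of [12] are as follows.

**Input.** Choose $\epsilon,\beta\in(0,1)$ and a row of the table in Section 1. Set $(x,y):=(e,e)\in\mathcal N(\beta)$, so that $\mu=1$.

**While** $\mu>\epsilon$ **do**

1. Choose any $p\in\mathcal P(x,y)$ and solve (2).
2. Find the largest $\alpha\in(0,1]$ with $(x(\alpha),y(\alpha))\in\mathcal N(\beta)$.
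3. Replace $(x,y)$ by $(x(\alpha),y(\alpha))$.

**Theorem 6.1.** *Let $\psi:K\to V$ be differentiable and monotone, and let Assumption 1.1 hold. For any choice of the scalings $p\in\mathcal P(x,y)$, the algorithm stops after at most*
$$\left\lceil\frac{16\,\eta n\,(9+\sqrt n\,\theta)}{\beta(1-\beta)^2}\,\log\epsilon^{-1}\right\rceil$$
*iterations. For fixed $\beta$, this number is*

**(i)** *$O(\sqrt r(1+\sqrt r\,\theta)\log\epsilon^{-1})$ for the short-step algorithm,*

**(ii)** *$O(r(1+\sqrt r\,\theta)\log\epsilon^{-1})$ for the semi-long- and long-step algorithms.*

*At termination, $\|y-\psi_{\rm H}(x)\|_{\rm F}\le\epsilon\,\|e-\psi_{\rm H}(e)\|_{\rm F}$.*

*Proof.* By Theorem 5.1, every step has $\alpha\ge\bar\alpha$. By Lemma 4.1 (ii) and (3), it multiplies both $\mu$ and $s$ by $1-\alpha\eta\le\exp(-\bar\alpha\eta)$. Since $\gamma>1/4$,
$$\frac1{\bar\alpha\eta}=\frac{4\eta n(9+\sqrt n\,\theta)}{\gamma\beta(1-\beta)^2}\le\frac{16\,\eta n(9+\sqrt n\,\theta)}{\beta(1-\beta)^2}.$$
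Finally, $\eta n$ equals $\sqrt n$ in case (i) and $n/2$ in case (ii). $\square$

**Remark 6.2.** The proof applies to any admissible step $\alpha\ge\bar\alpha$. A largest admissible step does exist. Indeed, $\psi_{\rm H}$ is monotone by Lemma 3.1 (ii), so (6) and Lemma 3.1 (i) give, for admissible $\alpha$,
$$\gamma\nu\,\langle x,x(\alpha)^{-1}\rangle\le\langle x,y(\alpha)\rangle\le n\mu-\langle x(\alpha),\psi_{\rm H}(x)\rangle.$$
The right-hand side is bounded on $[0,1]$, so $x(\alpha)$ stays in a compact subset of $\operatorname{int}K_{\rm H}$. By continuity, the admissible steps form a closed subset of $[0,1]$.

A condition number is at least $1$, so Theorem 6.1 contains Theorem 7.1 of [12]. The NT, $xy$ and $yx$ directions belong to the commutative class, and Corollary 7.3 of [12] follows with one entry improved.

**Corollary 6.3.** *Under the hypotheses of Theorem 6.1 and for fixed $\beta$, the number of iterations is $O(C\,(1+\sqrt r\,\theta)\log\epsilon^{-1})$, with $C$ as follows.*

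| | NT method | $xy$ or $yx$ method |
|---|---|---|
| Short-step | $\sqrt r$ | $\sqrt r$ |
| Semi-long-step | $r$ | $r$ |
| Long-step | $r$ | $r$ (in [12]: $r^{1.5}$) |

## 7 Concluding remarks

We have derived the complexity bounds of [12] from one estimate for $\psi_{\rm H}$ and one decomposition of the Newton step, the identity (10). The scaling enters only through the commutativity of $L(\tilde x)$ and $L(\tilde y)$. Our explicit constant contains $(1-\beta)^{-2}$, where the proof in [12] has $\kappa(1-\beta)^{-1}$. Both papers treat $\beta$ as fixed.

The proof of Theorem 5.1 uses the second equation of (2) only through Lemma 4.1 (ii) and the bound (9). These are also available in the feasible method for linear programs over a symmetric cone of rank $n\ge2$, where $\langle u,v\rangle=0$ and $d=0$. Started in $\mathcal N_{-\infty}(\beta)$ with $\gamma=1/2$, that method therefore reduces the duality gap by a factor $\epsilon$ in $O(n\log\epsilon^{-1})$ iterations, for any directions in the commutative class. This order was known for the NT direction [6, 9] and the V-space direction [10]. For the $xy$ and $yx$ directions, the best earlier bound known to us is $O(n^{1.5}\log\epsilon^{-1})$ [3, 6, 9].
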